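\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\Omega}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}

\title{\LARGE\bf Spacecraft Position and Attitude Formation Control with\\
One Line-of-Sight per Spacecraft and Optimal Order of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper shows that the positions and attitudes of $n$ communicating spacecraft, chained to a station of known pose, can be controlled from only $n$ lines-of-sight. No gyro, range, position or velocity sensor is needed, and the last spacecraft carries no sensor. The desired formation may be any known collision-free motion with bounded separations, rates and accelerations, including fixed and collinear ones. If noise and disturbances have a known, sufficiently small bound $\delta$, a model-based controller steers any given compact set of collision-free initial states, in a prescribed time and without collision, to a tracking error of order $\delta^\gamma$. Here $\gamma=1$ if the linearization along the desired motion is uniformly detectable, and $\gamma=1/2$ otherwise. For every such motion, no causal controller has a better worst-case order. In the detectable case, local exponential stability is also obtained.
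\end{abstract}

\section{Introduction}

Missions such as space interferometry require several spacecraft to hold their relative positions and attitudes accurately. Line-of-sight (LOS) sensors suit this task, since they are inexpensive and observe the relative geometry directly.

Wu and Lee~\cite{WL} proposed a controller for a serial chain of rigid spacecraft that translate and rotate simultaneously. Their main result is local exponential stability of the tracking errors. Each follower uses four LOS measurements in a nondegenerate triangle, and the angular velocities, positions and velocities are all fed back. Attitude formations under fixed disturbances are treated in~\cite{WFLL}.

Later work removes some of these sensors and keeps others. Formations without a common frame are stabilized in~\cite{ZZ}, with kinematic agents that measure relative attitudes as well as bearings. One bearing per follower suffices in~\cite{Tang,Bouazza}, for point agents with a common frame and persistently exciting desired bearings; the second-order versions also measure relative velocities. Gyros are removed in~\cite{Afshari}, for attitude synchronization with two fixed inertial directions seen by every agent. The observer of~\cite{Presenza} infers the attitude of a robot that has no camera from its motion as seen by others. It is local and kinematic, and it needs an angle-rigid network, a distance, known body velocities and persistent excitation.

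These results do not decide whether lines-of-sight alone suffice for the full dynamic problem of~\cite{WL}, or what accuracy they permit. The aim of this paper is to answer both questions. Relative to~\cite{WL}, there are three improvements. First, the sensors are reduced to one LOS per spacecraft, the fewest possible, with no triangle or excitation condition. Second, the initial state may range over any compact collision-free set, and over all collision-free states if the data and the model are exact. Collisions are avoided and the settling time is prescribed. Third, under small noise and disturbances of size $\delta$, the optimal order of the error is found for each desired motion satisfying Assumption~\ref{as:traj} below. It is either $\delta$ or $\sqrt\delta$.

There is a price. The controller estimates the state, which~\cite{WL} avoids; we show that memory is necessary with so few sensors. The desired motion must be known in advance, with bounded separations and accelerations. Communication is two-way, the initial maneuver is computed centrally, and the constants, which depend on $n$, are not explicit.

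Several underlying ideas are known. A maneuver makes range observable from bearings~\cite{NA,WG}. Separate observation and steering phases are used for general output feedback in~\cite{Coron,ST}, and perturbed inputs are used at an unobservable target in~\cite{BGSS}. Our estimator is a regularized moving-horizon fit, as in~\cite{ABB}. What is added here is the global identification of the whole chain from $n$ lines-of-sight, a probe of amplitude $a$ that gives an observability margin of order $a$ along an arbitrary desired motion, and a matching lower bound.

\section{Problem Formulation}

\subsection{Dynamic Model}

Spacecraft $i\in\{1,\dots,n\}$ has position $x_i\in\R^3$, attitude $R_i\in\SO$, body angular velocity $\W_i$, and known mass $m_i$ and inertia $J_i$. It obeys
\begin{gather}
m_i\ddot x_i=R_if_i+\Delta_i^f,\label{eq:x}\\
J_i\dot\W_i+\W_i\times J_i\W_i=u_i+\Delta_i^u,\qquad
\dot R_i=R_i\hat\W_i,\label{eq:W}
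\end{gather}
where $\hat vw=v\times w$. This is the model of~\cite{WL} with disturbances $\Delta_i^f,\Delta_i^u$ added. The force $f_i$, like the moment $u_i$, is commanded in the body frame, because $R_i$ is unknown. The state is $X=(R_i,x_i,\W_i,\dot x_i)_{i=1}^n$.

The chain is anchored at a station, body $0$, with $R_0=I$ and known position $x_0(t)$. Fix a collision distance $d\ge0$. A state is \emph{safe} if $\|x_i-x_j\|>d$ for all $0\le i<j\le n$.

\subsection{Line-of-Sight Measurements}

Let $z_i=x_i-x_{i-1}$ and $s(z)=z/\|z\|$. The \emph{basic sensors} give, at all times, the direction in which each body sees the next:
\begin{equation}
b_i=R_{i-1}^\T s(z_i),\qquad i=1,\dots,n.\label{eq:b}
\end{equation}
All of these are available in~\cite{WL}, where $b_1$ can be computed from the leader's position for a fictitious station. The leader can also obtain $b_1$ by observing the station and two stars.

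Nothing else is required. To cover richer systems as well, we allow \emph{optional sensors}, which are further known functions of $(t,X)$ subject to Assumption~\ref{as:h}.

A \emph{controller} is a causal map from the measured signals to locally bounded inputs. A \emph{run of level $\delta$} is a closed-loop solution in which every disturbance and every additive measurement error is measurable and has norm at most $\delta$ at all times.

\subsection{Formation Control Problem}

The leader's desired pose and the followers' desired relative poses compose to absolute trajectories $(R_i^d,x_i^d)$. Put $R_0^d=I$, $x_0^d=x_0$ and $z_i^d=x_i^d-x_{i-1}^d$.

\begin{assump}\label{as:traj}
The desired motion is known and $C^2$ on $[0,\infty)$. The functions $z_i^d$, $\dot z_i^d$, $\ddot x_i^d$, $\W_i^d$, $\dot\W_i^d$ are bounded, and $\inf_t\|x_i^d-x_j^d\|>d$ for $0\le i<j\le n$.
\end{assump}

The goal is to keep the state safe and to make
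\begin{align*}
\E=\sum_{i=1}^n\big(&\|R_i-R_i^d\|+\|x_i-x_i^d\|\\[-2mm]
&+\|\W_i-\W_i^d\|+\|\dot x_i-\dot x_i^d\|\big)
\end{align*}
small. The relative errors of~\cite{WL} are at most a constant times $\E$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the model, the sensors and the desired motion, and may change from line to line.

\section{Tracking Error Variables and Their Observability}

This section introduces the error variables and states three properties on which the design and its optimality rest.

\subsection{Error Variables}

Near the desired motion, write
\begin{equation}
R_i=\exp(\hat\theta_i)R_i^d,\qquad x_i=x_i^d+y_i.\label{eq:chart}
\end{equation}
Set $\theta_0=y_0=0$, $q=(\theta_i,y_i)_{i=1}^n$ and $e=(q,\dot q)\in\R^{12n}$. Fix $r_0>0$ so small that, for $\|e\|\le r_0$, the state is safe and $\|e\|$ is equivalent to $\E$, uniformly in $t$. There, for bounded inputs,
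\[
\ddot q=F(t,e,f,u)+O(\delta),
\]
and the first two derivatives of $F$ in $(e,f,u)$ are uniformly bounded. The measurement $R^d_{i-1}b_i$ equals
\[
h_i(t,e)=\exp(-\hat\theta_{i-1})\,s(z_i^d+y_i-y_{i-1}).
\]
Let $h$ stack the $h_i$ and any optional sensors, let $\tilde h$ be its measured value, and let $H(t)=\partial_eh(t,0)$.

\begin{assump}\label{as:h}
The first two derivatives of $h$ in $e$ are bounded for $t\ge0$, $\|e\|\le r_0$, and $H$ is Lipschitz in $t$.
\end{assump}

For the basic sensors this follows from Assumption~\ref{as:traj}. Both assumptions are in force from now on.

We record an identity for one spacecraft. Replace $R$ by $ER$ with $E(t)\in\SO$, and put $\hat\omega=E^\T\dot E$ and $w=R^\T\omega$. Then $\W$ becomes $\W+w$, and $\dot w=R^\T\dot\omega-\W\times w$. So $J\dot\W+\W\times J\W$ changes by
\begin{gather}
JR^\T\big(\dot\omega-A(R,\W)\omega\big)+w\times Jw,\label{eq:euler}\\
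A(R,\W)=R\big[\hat\W+J^{-1}(\widehat{J\W}-\hat\W J)\big]R^\T.\nonumber
\end{gather}
Let $A_i(t)$ be this matrix on the desired motion of spacecraft $i$. With the inputs held at their desired values, the linearized dynamics are therefore $\D q=0$, where
\begin{equation}
(\D q)_i=\big(\ddot\theta_i-A_i\dot\theta_i,\ \ddot y_i-\theta_i\times\ddot x_i^d\big).\label{eq:lin}
\end{equation}
For a variation $q$ we write $\eta=(q,\dot q)$. The basic rows of $H$ are
\begin{equation}
(H\eta)_i=S(z_i^d)(y_i-y_{i-1})+s(z_i^d)\times\theta_{i-1},\label{eq:H}
\end{equation}
with $S(z)=\Pi(z)/\|z\|$ and $\Pi(z)=I-s(z)s(z)^\T$.

\subsection{Identification of Large Errors}

A jump in thrust bends the line-of-sight in a direction that depends on the attitude, by an amount that depends on the range. This determines the whole state. For a given input, let $Y(X)\in L^2(0,\tau)$ be the record \eqref{eq:b} of the undisturbed motion from $X$.

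\begin{prop}\label{pr:id}
Let all $u_i=0$.

(i) There is a force history $f^*$, with $\|f_i^*\|\le2$, under which two safe initial states with the same record on some interval $[0,\tau]$, $\tau>0$, are equal.

(ii) Let $\K$ be a compact set of safe initial states. For every sufficiently small $\tau$ there are a piecewise constant force history, with $\|f_i\|\le2$ and finitely many switches, and a constant $C_{\K,\tau}$ such that, on $\K$,
\[
\|X-X'\|\le C_{\K,\tau}\|Y(X)-Y(X')\|_{L^2}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{ap:id}.\end{proof}

\subsection{Probing of Small Errors}

Consider a window $[t_k,t_k+T]$ and a \emph{probed motion} $(R_i^d,x_i^d+ap_i)$, where $a\ge0$ and $p$ is supported inside the window. Linearize the dynamics and the outputs along this motion, with its inputs held fixed. Let $\Phi_k$ and $L_k$ map the variation at $t_k$ to the variation at $t_k+T$ and to the output variation in $L^2(t_k,t_k+T)$, respectively.

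\begin{prop}\label{pr:probe}
There are $T,a_0,c,C>0$ such that, for every $t_k\ge0$, some smooth $p$ supported inside the window, with $\|p\|_{C^2}\le C$, satisfies
\begin{equation}
\|L_k\eta\|_{L^2}\ge c\,a\|\eta\|\label{eq:margin}
\end{equation}
for all $\eta\in\R^{12n}$ and $0<a\le a_0$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:probe}.\end{proof}

The power of $a$ does not grow with the length of the chain. The probe is adapted to the desired motion, which could otherwise cancel it.

\subsection{Detectability}

The following is a continuous-time form of the uniform detectability of~\cite{AM}.

\begin{defn}
The desired motion is \emph{detectable} if there are $T>0$ and $M\ge1$ such that every solution of $\D q=0$ satisfies, for all $t\ge0$,
\begin{equation}
\|\eta(t+T)\|^2\le\tfrac1{16}\|\eta(t)\|^2+M^2\!\int_t^{t+T}\!\|H\eta\|^2.\label{eq:det}
\end{equation}
Set $\gamma=1$ in this case, and $\gamma=\frac12$ otherwise.
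\end{defn}

\begin{prop}\label{pr:hidden}
Suppose that the desired motion is not detectable. For all $\kappa,t_0>0$ there are $t_1>t_0$ and a $C^2$ function $q$ on $[0,t_1]$, vanishing on $[0,t_0]$, such that throughout $[0,t_1]$
\begin{equation}
\|\eta\|\le\|\eta(t_1)\|=1,\qquad \|\D q\|+\|H\eta\|\le\kappa.\label{eq:hidden}
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{ap:hidden}.\end{proof}

\section{Formation Control System}

\subsection{Formation Control near the Desired Motion}

Let $t_k=t_0+kT$. In the detectable case, take $a=0$ and $T,M$ from \eqref{eq:det}. Otherwise take $T$ and the probes from Proposition~\ref{pr:probe}, with $a_0$ reduced so that the probed motions satisfy $\|e\|\le r_0/2$, and put $M=M_0/a\ge1$ for a large constant $M_0$. Since $\Phi_k$ is uniformly bounded, in both cases
\begin{equation}
\|\Phi_k\eta\|^2\le\tfrac1{16}\|\eta\|^2+M^2\|L_k\eta\|_{L^2}^2.\label{eq:win}
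\end{equation}

The controller stores an estimate $\bar e_k$ of $e(t_k)$, starting from $\bar e_0=0$. On the $k$-th window it plans the error
\[
q^p=(0,ap_i)_{i=1}^n+q^c,
\]
where $q^c$ is the cubic polynomial with $(q^c,\dot q^c)$ equal to $\bar e_k$ at $t_k$ and to zero at $t_{k+1}$. Let $e^p=(q^p,\dot q^p)$, and let $(R_i^p,x_i^p,\W_i^p)$ be the corresponding motion under \eqref{eq:chart}. The inputs are
\begin{equation}
f_i=m_i(R_i^p)^\T\ddot x_i^p,\quad
u_i=J_i\dot\W_i^p+\W_i^p\times J_i\W_i^p.\label{eq:u}
\end{equation}
At the end of the window, the estimate is updated by
\begin{gather}
\bar e_{k+1}=G_k\big(\tilde h-h(\cdot,e^p)\big),\label{eq:upd}\\
G_k=\Phi_kN_k^{-1}L_k^*,\qquad N_k=\frac{I}{16M^2}+L_k^*L_k.\nonumber
\end{gather}
For the basic sensors, the $i$-th output involves only bodies $i-1$ and $i$. Hence $N_k$ is block tridiagonal, and \eqref{eq:upd} can be solved by one pass down and up the chain.

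\begin{prop}\label{pr:local}
There are $c,C>0$, independent of $a,M,t_0$, such that if $\|e(t_0)\|\le c/M$ and $\delta\le c/M^2$, every run of \eqref{eq:u}, \eqref{eq:upd} of level $\delta$ is safe, has inputs bounded by $C$, and satisfies on $[t_k,t_{k+1}]$
\begin{equation}
\|e\|\le C\big((\tfrac34)^k\|e(t_0)\|+M\delta+a\big).\label{eq:local}
\end{equation}
\end{prop}

\begin{proof}
Inequality \eqref{eq:win} says that $\|\Phi_kN_k^{-1/2}\|\le M$. Also $\|N_k^{-1/2}L_k^*\|\le1$, $\|N_k^{-1/2}\|\le4M$, and $\Phi_k-G_kL_k=\Phi_kN_k^{-1}/(16M^2)$. Therefore
\begin{equation}
\|G_k\|\le M,\qquad\|\Phi_k-G_kL_k\|\le\tfrac14.\label{eq:G}
\end{equation}
In particular $\|G_kL_k\|\le C_1$, with $C_1$ independent of $M$.

Let $\eta_k=e(t_k)-\bar e_k$ and $\beta_k=(\|\eta_k\|+\|\bar e_k\|)^2+\delta$, and suppose that $\beta_k$ is below a small constant. The actual and planned motions have the same inputs. Gronwall's inequality gives $\|e-e^p\|\le C(\|\eta_k\|+\delta)$ on the window, and $\|e\|$ stays below $r_0$. The plan and its inputs differ from the probed motion and its inputs by $O(\|\bar e_k\|)$. Thus $e-e^p$ solves the linearization along the probed motion up to a forcing $O(\beta_k)$. Since $e^p$ ends at zero,
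\begin{align*}
e(t_{k+1})&=\Phi_k\eta_k+O(\beta_k),\\
\tilde h-h(\cdot,e^p)&=L_k\eta_k+O(\beta_k).
\end{align*}
From \eqref{eq:upd} and \eqref{eq:G},
\begin{align*}
\|\eta_{k+1}\|&\le\tfrac14\|\eta_k\|+CM\beta_k,\\
\|\bar e_{k+1}\|&\le C_1\|\eta_k\|+CM\beta_k.
\end{align*}
The Lyapunov function $V_k=\|\eta_k\|+\|\bar e_k\|/(4C_1)$ then satisfies
\[
V_{k+1}\le\tfrac12V_k+C_2M(V_k^2+\delta).
\]
Put $v=1/(4C_2M)$, enlarging $C_2$ so that $V_k\le v$ and $\delta\le v^2$ imply the smallness of $\beta_k$ used above. Under these two conditions,
\[
V_{k+1}\le\tfrac34V_k+C_2M\delta\le v.
\]
As $V_0=\|e(t_0)\|$, induction gives $V_k\le(\frac34)^kV_0+4C_2M\delta$. Finally, $\|e\|\le C(V_k+\delta+a)$ on the window.
\end{proof}

\subsection{Formation Control from Arbitrary Initial States}

The main result consists of the next two propositions.

\begin{prop}\label{pr:main}
Consider \eqref{eq:x}, \eqref{eq:W} with the basic sensors \eqref{eq:b} and any optional sensors, under Assumptions~\ref{as:traj} and~\ref{as:h}. Let $t_*>0$.

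(i) For every compact set $\K$ of safe initial states and every $\varepsilon>0$ there are $\delta_0,C>0$, depending also on $\K,\varepsilon,t_*$, with the following property. For each $\delta\in(0,\delta_0]$ there is a controller whose runs of level $\delta$ from $\K$ exist for all time, are safe, have inputs bounded by $C$, and satisfy
\begin{align}
\E(t)&\le C\E(0)+\varepsilon&&\text{for }0\le t\le t_*,\label{eq:trans}\\
\E(t)&\le C\delta^\gamma&&\text{for }t\ge t_*.\label{eq:acc}
\end{align}

(ii) For $\delta=0$, one controller keeps the motion from every safe initial state safe and gives $\E(t)=0$ for $t\ge t_*$.

(iii) If the desired motion is detectable, there are $\lambda,C>0$ and a controller, independent of $\delta$, such that
\[
\E(t)\le C\exp(-\lambda t)\,\E(0)+C\delta
\]
whenever $\E(0)$ and $\delta$ are sufficiently small.
\end{prop}

\begin{proof}
Part (iii) is Proposition~\ref{pr:local} with $t_0=0$ and $a=0$. For (i), the controller has three phases.

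\emph{Identification.} Let $\tau\le t_*/2$ be so small that Proposition~\ref{pr:id}(ii) holds and all motions from $\K$ with $\|f_i\|\le2$, $u_i=0$, $\delta\le1$ are safe on $[0,\tau]$ with a uniform margin. Apply the input of that proposition. The measured record is within $C\delta$ of $Y(X(0))$. Hence any $\bar X\in\K$ whose record is closest to the measured one satisfies $\|\bar X-X(0)\|\le C\delta$. Propagating $\bar X$ without disturbances gives an estimate $\bar X_\tau$ within $C\delta$ of $X(\tau)$. It lies in a fixed compact set $\K_\tau$ of safe states.

\emph{Transfer.} In coordinates relative to the station, the safe configurations form a connected open set. Indeed, $\SO$ is connected, and two configurations of distinct points in $\R^3$ can be joined by a path of such configurations. A large dilation about the station makes this path safe, and its ends are reached safely by dilating. So each state in $\K_\tau$ is joined to $X^d(t_*)$ by a safe $C^2$ motion on $[\tau,t_*]$.

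Adding a cubic correction, in coordinates \eqref{eq:chart} centered on such a motion, gives safe plans for all nearby states. Finitely many of these neighborhoods cover $\K_\tau$. The plans can thus be chosen with uniformly bounded states and inputs and a uniform safety margin. Apply \eqref{eq:u} for the plan from $\bar X_\tau$. For small $\delta$, the actual motion stays within $C\delta$ of the plan. It is safe, and $\E(t_*)\le C\delta$.

To obtain \eqref{eq:trans} we refine these choices. Let $\bar\E$ be the tracking error of $\bar X_\tau$. There are $r>0$ and $C_0\ge1$, independent of $\tau$, such that for $\bar\E\le r$ the desired motion with a cubic correction is a safe plan with error at most $C_0\bar\E$. Use this plan whenever $\bar\E\le r$. Choose $\tau$ so small that
\[
\E(t)\le\E(0)+\min\{r/4,\ \varepsilon/(2C_0)\}\quad\text{on }[0,\tau].
\]
If $\bar\E\le r$, then $\E\le C_0\E(0)+\varepsilon/2+C\delta$ on $[0,t_*]$. If $\bar\E>r$ and $\delta$ is small, then $\E(0)\ge r/2$, while $\E$ is uniformly bounded on $[0,t_*]$. Either way \eqref{eq:trans} holds for small $\delta$.

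\emph{Tracking.} Start \eqref{eq:u}, \eqref{eq:upd} at $t_0=t_*$, where $\|e\|\le C\delta$. In the detectable case $M$ is fixed and $a=0$, so \eqref{eq:local} gives $\E\le C\delta$. Otherwise choose
\[
a=M_0\sqrt{\delta/c},\qquad\text{so that}\qquad M=\sqrt{c/\delta},
\]
with $c$ from Proposition~\ref{pr:local}. For small $\delta$ we have $a\le a_0$, both hypotheses of that proposition hold, and \eqref{eq:local} gives $\E\le C\sqrt\delta$. This proves (i).

For (ii), assign to each safe $X$ an input $U_X$ as follows. It equals $f^*$, with $u=0$, on an interval $[0,\tau_X]\subset[0,t_*)$ of positive length on which the motion from $X$ is safe. It then performs a safe transfer to $X^d(t_*)$, and then follows the desired motion. The controller applies $U_X$ if the record agrees near $t=0$ with that of $X$ under $f^*$. If there is no such $X$, it applies $f^*$. By Proposition~\ref{pr:id}(i), this rule is well defined and causal. Every run begins with $f^*$, so the selected $X$ is the true initial state.
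\end{proof}

\subsection{Optimality of the Accuracy}

Fix a controller and an initial state from which a run of level zero exists for all time. Let $W_\delta(t)$ be the supremum of $\E(t)$ over the runs of level $\delta$ on $[0,t]$ from that state.

\begin{prop}\label{pr:lower}
There are $c,\delta_1>0$ such that, for every $\delta\in(0,\delta_1]$ and every such controller and initial state,
\[
\limsup_{t\to\infty}W_\delta(t)\ge c\,\delta^\gamma.
\]
The controller may depend on $\delta$ and on the initial state, and no uniform bound on its inputs is assumed.
\end{prop}

\begin{proof}
We construct two runs with the same record. Suppose that $W_\delta(t)\le\varepsilon$ for all $t\ge t_0>0$. It suffices to treat $\varepsilon$ below a small constant, and to show that $\varepsilon\ge c\delta^\gamma$. Let $(R_i,x_i)$ be the run of level zero, with error $e$.

Take a function $q$ satisfying \eqref{eq:hidden} and vanishing on $[0,t_0]$. If $\gamma=\frac12$, Proposition~\ref{pr:hidden} allows any $\kappa\in(0,1]$. If $\gamma=1$, use a fixed smooth step starting at $t_0$, normalized and stopped where $\|\eta\|$ is largest; then $\kappa$ is a constant independent of $t_0$. Multiply $q$ by $\alpha=C_3\varepsilon$, with $C_3$ chosen below. By \eqref{eq:lin}, $q$, $\dot q$ and $\ddot q$ are now $O(\alpha)$.

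Write $q=(\theta_i,y_i)_i$ and $E_i=\exp\hat\theta_i$, and define on $[0,t_1]$
\begin{equation}
R_i'=E_iR_i,\qquad x_i'=x_i+y_i+(E_i-I)(x_i-x_i^d).\label{eq:twin}
\end{equation}
The two motions agree up to $t_0$. After $t_0$, both $x_i-x_i^d$ and its derivative are $O(\varepsilon)$, so
\[
\ddot x_i'=E_i\ddot x_i+\ddot y_i-(E_i-I)\ddot x_i^d+O(\alpha\varepsilon).
\]
Here $m_iE_i\ddot x_i=R_i'f_i$ exactly, however large $f_i$ is. Put $\mu=\kappa\alpha+\alpha^2+\alpha\varepsilon$. By \eqref{eq:lin}, the new motion satisfies \eqref{eq:x} with the same force and a disturbance $O(\mu)$.

In \eqref{eq:euler} we have $\omega=\dot\theta_i+O(\alpha^2)$, $\dot\omega=\ddot\theta_i+O(\alpha^2)$ and $A(R_i,\W_i)=A_i+O(\varepsilon)$. So \eqref{eq:W} holds with the same moment and a disturbance $O(\mu)$. Lastly, \eqref{eq:twin} gives $e'=e+\eta+O(\alpha\varepsilon)$, whence
\[
h(t,e')-h(t,e)=H\eta+O(\alpha^2+\alpha\varepsilon)=O(\mu).
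\]
Choose the measurement errors so that the new motion has the record of the old one. The controller then produces the same inputs, and \eqref{eq:twin} is a run of level $C\mu$.

Since $\|\eta(t_1)\|=\alpha$, its tracking error at $t_1$ exceeds $\varepsilon$ if $C_3$ is a large constant and $\varepsilon$ is small. It is therefore not a run of level $\delta$, and
\[
\delta\le C(\kappa\varepsilon+\varepsilon^2).
\]
For $\gamma=1$ this gives $\varepsilon\ge c\delta$. For $\gamma=\frac12$, let $\kappa\to0$.
\end{proof}

\section{Examples}

The following examples are analytical. They show that both exponents occur, and that some features of the design are unavoidable.

\subsection{Formations with a Fixed Direction}

Use the basic sensors, and suppose that $s(z_i^d)=s_*$ is constant for some $i$, as in any fixed formation. Take $\theta=0$, $y_j=s_*$ for $j\ge i$, and $y_j=0$ for $j<i$. This constant variation has $\D q=0$ and $H\eta=0$, so \eqref{eq:det} fails. The optimal accuracy has order $\sqrt\delta$. Gyros and star trackers do not change this order, since the variation leaves all attitudes unchanged.

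A small finite shift of this form also leaves the desired record exactly unchanged. Thus no controller can both keep zero error at zero and attract all nearby initial states. In particular, the term $\varepsilon$ in \eqref{eq:trans} cannot be dropped in general.

\subsection{Detectable Formations}

Add to any desired motion the probes of Proposition~\ref{pr:probe} on consecutive windows, with a fixed small $a>0$. Every interval of length $2T$ contains a window. By \eqref{eq:margin} and Gronwall's inequality, the new motion satisfies \eqref{eq:det} with $2T$ in place of $T$. So the motions that are detectable from the basic sensors are dense in the uniform $C^2$ norm. For them, the local exponential stability of~\cite{WL} is achieved with $n$ lines-of-sight alone.

If the sensors of~\cite{WL} are added, satisfy Assumption~\ref{as:h}, and have LOS pairs that stay uniformly nonparallel, then $\|H\eta\|\ge c\|\eta\|$. The motion is then detectable, and Proposition~\ref{pr:main} gives both exponential stability and accuracy of order $\delta$ from any $\K$.

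\subsection{Fewer Sensors or No Memory}

With fewer than $n$ lines-of-sight among the $n+1$ bodies, the sensing graph is disconnected. Translating a component that does not contain the station changes no line-of-sight, so its position cannot be regulated.

Suppose next that $\delta=0$ and that the inputs are $C^1$ functions of time and of the current lines-of-sight. They do not depend on the velocities, and Euler's free equations are divergence free. The flow thus preserves the product of the Haar and Lebesgue measures. The initial states with $\E(t)\le r$ for all $t\ge N$ have measure $O(r^{12n})$, uniformly in $N$. Letting $N\to\infty$ and then $r\to0$ shows that $\E\to0$ only from a null set.

\appendix

\subsection{Lemma}

\begin{lem}\label{lm}
Let $\Pi=I-ss^\T$ for a unit vector $s$.

(i) If $\Pi(R'-\rho R)=0$ with $R,R'\in\SO$ and $\rho>0$, then $\rho=1$ and $R'=R$.

(ii) If $\Pi(\hat\omega-\rho I)=0$ with $\rho\in\R$, then $\rho=0$ and $\omega=0$.
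\end{lem}
\begin{proof}
In (i), taking norms gives $\rho=1$. Then $RR'^\T\Pi=\Pi$, and a rotation that fixes a plane pointwise is the identity. In (ii), taking the trace gives $\rho=0$. Then $\hat\omega$ has rank at most one, so $\omega=0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:id}}\label{ap:id}

For $j=1,2,3$, let the $j$-th component of $f_i^*$ take the values $0$ and $1$, and switch exactly at the times $2^{-k}$ with $k\ge1$ and $k\equiv3i+j\pmod 6$. No two of the six components belonging to neighboring spacecraft switch together. In particular, $\ddot x_{i-1}$ is continuous at each switch of spacecraft $i$.

\emph{Injectivity.} Let two motions, one of them primed, have the same record on $[0,\tau]$. Assume inductively that they agree for body $i-1$, as they do for the station. Drop the index $i$. Then $z'=\rho z$, where $\rho>0$ is $C^1$ on $[0,\tau]$ and $C^2$ between switches. With $\Pi=\Pi(z)$, differentiating twice gives $\Pi(\ddot z'-\rho\ddot z)=2\dot\rho\,\Pi\dot z$. By \eqref{eq:x},
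\[
\tfrac1mBf^*=2\dot\rho\,\Pi\dot z+(1-\rho)\Pi\ddot x_{i-1},\quad B=\Pi(R'-\rho R).
\]
The right side is continuous when the $j$-th component of $f^*$ switches, so the $j$-th column of $B$ vanishes at that time. These times accumulate at zero and $B$ is $C^1$. Hence $B(0)=\dot B(0)=0$.

Lemma~\ref{lm}(i) gives $\rho(0)=1$ and $R'(0)=R(0)$. It follows that, at $t=0$,
\[
\dot B=\Pi(\hat\omega-\dot\rho I)R,\qquad\omega=R(\W'-\W).
\]
Lemma~\ref{lm}(ii) gives $\dot\rho(0)=0$ and $\W'(0)=\W(0)$. The initial states of spacecraft $i$ agree, and so do its motions. This proves (i).

\emph{Injectivity of the derivative.} For small $\tau$, the map $Y$ is smooth on a neighborhood of $\K$. Consider a variation of the initial state in the kernel of its derivative, and assume inductively that it vanishes for body $i-1$. Let $\hat\theta R$ and $y$ be the resulting variations of $R$ and $x$. Then $y=\rho z$ for a scalar function $\rho$, and $m\ddot y=\hat\theta Rf^*$. Consequently
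\[
\tfrac1mBf^*=2\dot\rho\,\Pi\dot z-\rho\,\Pi\ddot x_{i-1},\quad B=\Pi(\hat\theta-\rho I)R.
\]
As before, $B(0)=\dot B(0)=0$. Two applications of Lemma~\ref{lm}(ii) show that $\theta,\rho$, and then $\dot\theta,\dot\rho$, vanish at zero. The variation of $\W$ is $R^\T\dot\theta$, so the variation of spacecraft $i$ is zero.

\emph{The inequality.} If it failed for $f^*$, there would be convergent sequences $X_j\ne X_j'$ in $\K$ with $\|Y(X_j)-Y(X_j')\|/\|X_j-X_j'\|\to0$. Their limits coincide by injectivity. A subsequence of their normalized differences then converges to a nonzero vector in the kernel of the derivative, a contradiction.

Finally, set the force to zero on $[0,\tau']$, which leaves finitely many switches. The attitudes do not change. The positions, and their derivatives with respect to the initial state, change by $O(\tau')$ on a neighborhood of $\K$. So $Y$ changes by a map whose Lipschitz constant on $\K$ tends to zero with $\tau'$. For small $\tau'$ the inequality persists with twice the constant, which proves (ii).

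\subsection{Proof of Proposition \ref{pr:probe}}\label{ap:probe}

Optional sensors only increase $\|L_k\eta\|$, so we omit them. Let $\sigma=(t-t_k)/T$. In this proof, primes denote derivatives in $\sigma$.

Split $(0,1)$ into four equal slots. For each slot, fix a $667$-dimensional space of smooth functions supported inside it, such as a bump function times the polynomials of degree at most $666$. Odd-numbered spacecraft use the first two slots, and even-numbered ones the last two. Let $s_i=s(z_i^d(t_k))$, choose a unit vector $\nu_i\perp s_i$, and put
\[
p_i=g_i^\perp(\sigma)\,\nu_i+g_i^\parallel(\sigma)\,s_i,\qquad p_0=0.
\]
Here $g_i^\perp$ and $g_i^\parallel$ have unit $L^2(0,1)$ norm and belong to the spaces of the two slots of spacecraft $i$.

Along the probed motion, \eqref{eq:lin} and \eqref{eq:H} hold with $x^d+ap$ in place of $x^d$. So $\theta$ does not depend on $a$, and $y=y^0+ay^1$, where
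\begin{equation}
\theta_i''=TA_i\theta_i',\quad
(y_i^0)''=T^2\theta_i\times\ddot x_i^d,\quad
(y_i^1)''=\theta_i\times p_i''\label{eq:scaled}
\end{equation}
and $y^1$ has zero initial data. Taylor expansion gives $L_k=L^0+aL^1+O(a^2)$ for fixed $T$. Here $L^0\eta$ is \eqref{eq:H} evaluated on $(\theta,y^0)$, and with $\pi_i=p_i-p_{i-1}$,
\begin{align*}
(L^1\eta)_i={}&S(z_i^d)(y_i^1-y_{i-1}^1)+\big(S(z_i^d)\pi_i\big)\times\theta_{i-1}\\
&+DS(z_i^d)[\pi_i]\,(y_i^0-y_{i-1}^0).
\end{align*}

\emph{Step 1: a joint lower bound.} We show that, for a sufficiently small fixed $T$,
\begin{equation}
\|L^0\eta\|^2+\|L^1\eta\|^2\ge c\|\eta\|^2\label{eq:joint}
\end{equation}
for all $t_k$ and all choices of the $\nu_i$ and the unit functions $g$.

Regard $L^0,L^1$ as maps from $\zeta=(q(t_k),T\dot q(t_k))$ to $L^2(0,1)$. By Assumption~\ref{as:traj}, they are uniformly within $O(T)$ of the frozen maps obtained by setting $T=0$ in \eqref{eq:scaled} and replacing $z_i^d$ by $z_i^d(t_k)$. The frozen maps depend continuously on $(z_i^d(t_k),\nu_i,g)$, which range over a compact set. It therefore suffices to prove that they have no common kernel.

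Take $\zeta$ in both kernels. The functions $\theta_i$ and $y_i^0$ are affine in $\sigma$. Assume inductively that $\theta_{i-1}=y_{i-1}^0=0$, so that $y_{i-1}^1=0$ too. The frozen $L^0$ gives $y_i^0=\rho\,z_i^d(t_k)$ with $\rho$ affine. Differentiating $S(z)z=0$ yields $DS(z)[\pi]z=-S(z)\pi$. So the frozen $L^1$ gives $\Pi(y_i^1-\rho\pi_i)=0$, where $\Pi=I-s_is_i^\T$. On the slots of spacecraft $i$ we have $\pi_i=p_i$, and hence
\begin{equation}
\Pi\big(\theta_i\times p_i''-(\rho p_i)''\big)=0.\label{eq:slot}
\end{equation}

On the first of these slots, the component of \eqref{eq:slot} along $\nu_i$ reads $(\rho g_i^\perp)''=0$. Compact support gives $\rho g_i^\perp=0$, so the affine function $\rho$ is zero. The component along $s_i\times\nu_i$ reads $(g_i^\perp)''\,\theta_i\cdot s_i=0$. Since $(g_i^\perp)''\neq0$ on some interval, $\theta_i\cdot s_i$ is identically zero. On the second slot, \eqref{eq:slot} reads $(g_i^\parallel)''\,\theta_i\times s_i=0$, so $\theta_i\times s_i$ is identically zero. Thus $\theta_i=y_i^0=0$, and induction gives $\zeta=0$. Fix $T$ so that \eqref{eq:joint} holds.

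\emph{Step 2: no cancellation.} The map $L^1$ is a sum of $2n$ terms $L^1[g]$, each linear in one of the functions $g$. If $g$ belongs to spacecraft $i$, only outputs $i$ and $i+1$ of $L^1[g]$ can be nonzero. The equations \eqref{eq:scaled} do not couple different spacecraft. So
\[
\eta\mapsto\langle L^0\eta,L^1[g]\eta\rangle_{L^2}
\]
is a quadratic form in at most $36$ variables, those of spacecraft $i-1$, $i$ and $i+1$. Its vanishing imposes at most $36\cdot37/2=666$ homogeneous linear conditions on $g$. Some unit $g$ in the $667$-dimensional space satisfies them.

Choose every $g$ in this way. For $a\le1$, \eqref{eq:joint} gives
\[
\|(L^0+aL^1)\eta\|^2=\|L^0\eta\|^2+a^2\|L^1\eta\|^2\ge ca^2\|\eta\|^2.
\]
The $O(a^2)$ remainder in $L_k$ is uniform in $t_k$, so \eqref{eq:margin} holds for small $a_0$. The $C^2$ bound on $p$ holds because $T$ is fixed and the spaces are finite dimensional.

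\subsection{Proof of Proposition \ref{pr:hidden}}\label{ap:hidden}

The argument is of the classical Perron type, in which a bounded response implies decay. Suppose that no such $q$ exists for some $\kappa,t_0$. Stopping where $\|\eta\|$ is largest and rescaling shows that every $C^2$ function on any $[0,t_1]$ that vanishes on $[0,t_0]$ satisfies
\begin{equation}
\max\|\eta\|\le\kappa^{-1}\max\big(\|\D q\|+\|H\eta\|\big).\label{eq:perron}
\end{equation}
We deduce \eqref{eq:det}. The constants below may depend on $\kappa$ and $t_0$.

Let $\D q=0$ and $t\ge0$. For $\ell\ge1$, put $T=t_0+\ell$, $t'=t+t_0$ and $Z=\max_{[t,t+T]}\|H\eta\|$. If $q$ is multiplied by a smooth function $\chi$ with values in $[0,1]$, the quantity maximized on the right of \eqref{eq:perron} is at most
\[
\chi\|H\eta\|+C(|\dot\chi|+|\ddot\chi|)\|\eta\|.
\]
First let $\chi$ rise from $0$ to $1$ on $[t',t'+1]$. On this interval $\|\eta\|\le C\|\eta(t)\|$ by Gronwall's inequality. Thus \eqref{eq:perron} gives
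\[
\max_{[t',t+T]}\|\eta\|\le C(\|\eta(t)\|+Z),
\]
with $C$ independent of $t$ and $\ell$. Next let $\chi$ rise over all of $[t',t+T]$, with $|\dot\chi|+|\ddot\chi|\le C/\ell$ and $\dot\chi(t+T)=0$. Then \eqref{eq:perron} and the last bound give
\[
\|\eta(t+T)\|\le(C/\ell)\|\eta(t)\|+CZ.
\]
Fix $\ell$ with $C/\ell\le1/16$. On $[t,t+T]$, the function $H\eta$ has Lipschitz constant at most $C_T\|\eta(t)\|$. Averaging over an interval of length $\epsilon\le1$ that contains a maximum point of $\|H\eta\|$ gives
\[
Z\le C_T\,\epsilon\|\eta(t)\|+\epsilon^{-1/2}\|H\eta\|_{L^2}.
\]
For small $\epsilon$ we obtain $\|\eta(t+T)\|\le\frac18\|\eta(t)\|+C\|H\eta\|_{L^2}$. Squaring gives \eqref{eq:det}, contrary to the hypothesis.

\end{document}
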